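# On the Limits of Information and Payments for Re-Balancing Self-Interested Drivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ride-sourcing company can influence where its drivers wait through what it tells them and what it pays them. This paper determines how far these two controls can reduce the wait time of customers as the fleet grows. We consider a planar region or a flat torus, with Euclidean travel times and a positive Lipschitz demand density. Drivers are rational, and each earns the requests to which she is closest. When relocation is free, we find the exact asymptotic wait time of the best equilibrium for each payment budget, over all private signals and nonnegative payments. The zero-budget value is attained by exact correlated equilibria on the torus, and with vanishing payments in a region. It equals the value of central control if and only if the largest demand density is at most $(18\sqrt3/(5\pi))^3\approx7.82$ times the smallest. When relocation is costly, the least payment that asymptotically matches central control is the value of an explicit optimal transport problem.

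## I. Introduction

The response time of a ride-sourcing service depends on where its idle drivers wait, and the drivers make this choice themselves. Competition for fares draws them toward a distribution proportional to the demand density $p$. In the plane, however, the expected wait is minimized by a distribution proportional to $p^{2/3}$. Good service therefore requires some drivers to stay in quiet areas where they earn less.

Sadeghi and Smith [1] proposed two indirect controls for this problem: sharing information with selected drivers, and paying drivers to relocate. They showed by example that unequal information can outperform equal information, and their experiments found larger gains from payments than from information. This raises three questions. What is the best that any information policy can do? When is information enough? When it is not, how much must be paid?

In this paper, we answer these questions for large fleets in two dimensions. In [1], a driver responds to a snapshot of positions through a given profit function. Here the company may send any signal, and the drivers know its policy and anticipate one another.

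*Related Work:* Competition for the nearest customers is the Hotelling, or Voronoi, game. On networks with uniform demand, Fournier and Scarsini [2] prove that the best pure equilibrium is asymptotically optimal for the customers. For non-uniform demand, Fournier [3] constructs approximate equilibria on networks and shows that exact pure equilibria can fail to exist. On an interval or a finite set of locations, symmetric mixed equilibria approach the demand distribution [4], [5].

In the plane, Eaton and Lipsey [6], [7] and Okabe and Aoyagi [8] studied lattice equilibria under uniform demand, including the one with hexagonal cells. Lemma IV.1 is a quantitative form of that equilibrium property. The conditions in [6] also imply that equilibrium market shares on a uniform line differ by a factor of at most two. Our constant $\kappa$ is a planar counterpart that holds under arbitrary correlation. The centrally controlled problem is solved by the moment theorem of Fejes Tóth [9] and quantization theory [10].

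Our policies are correlated equilibria [11] supplemented by payments, in the spirit of [12]. Candogan and Wu [13] design public signals about demand shocks for a continuum of drivers on a finite network, with a revenue objective. To our knowledge, the best equilibrium wait time under non-uniform planar demand was not previously known, with or without payments.

*Contributions:* Under the assumptions of Section II, we make three contributions. First, for free relocation, we prove a lower bound on the asymptotic wait under every combination of signals and payments. Second, we construct policies that attain it. At zero budget they are exact equilibria without payments on the torus, and use vanishing payments in a region. Third, for costly relocation, we find the least asymptotic payment that matches central control.

Section II formulates the problem and states the results. Section III proves the lower bound. Section IV treats control by information, and Section V treats payments.

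## II. Problem Formulation

The environment $\Omega$ is either the *torus* $\mathbb R^2/\mathbb Z^2$ or a *region*, meaning the closure of a bounded planar Lipschitz domain. Travel time is Euclidean distance. Requests have a fixed Lipschitz probability density $p>0$. There are $m$ drivers with known initial locations $o_1,\dots,o_m$. Their waiting locations form the configuration $Q=(q_1,\dots,q_m)$.

*Drivers' objective:* Each request goes to the closest driver, with ties split equally. The revenue $R(y;X)$ of a driver at $y$, when the others are at $X$, is $m$ times her share of the requests. The average revenue is thus $1$. Driver $i$ maximizes her expected revenue plus payments, less a relocation cost $\sigma|o_i-q_i|$, where $\sigma\ge0$.

*Global objective:* The company minimizes the expectation of
$$D(Q)=\int_\Omega p(v)\,d(v,Q)\,dv,\qquad d(v,Q)=\min_i|v-q_i|.$$

A *policy* consists of a random configuration $Q$ and bonus functions $\beta_i\ge0$. Driver $i$ is told only $q_i$, and receives $\beta_i(q_i)$ if she waits there. The policy is *obedient* if, for every $i$, almost every recommendation $x$, and every $y\in\Omega$,
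$$\mathbb E\big[R(y;Q_{-i})-R(x;Q_{-i})\mid q_i=x\big]\le\beta_i(x)+\sigma|o_i-y|-\sigma|o_i-x|.\tag{1}$$
Its *cost* is $\frac1m\sum_i\mathbb E\beta_i(q_i)$, the payments as a fraction of all fares. An obedient policy of cost zero is a correlated equilibrium.

This definition covers every equilibrium of every scheme of signals and nonnegative payments. Given such an equilibrium, let $\beta_i(x)$ be the expected payment to driver $i$ given $q_i=x$. Averaging her incentive constraints over the signals that lead her to $x$ gives (1).

**Problem II.1.** For $\sigma=0$ and a budget $b\ge0$, find $D_m(b)$, the infimum of $\mathbb ED(Q)$ over obedient policies of cost at most $b$.

Let $H$ be the regular hexagon of unit area centered at the origin, and define
$$\gamma=\int_H|u|\,du\approx0.3772,\qquad\kappa=\Big(\pi\int_H|u|^2du\Big)^{-1}=\frac{18\sqrt3}{5\pi}\approx1.9848.$$
For an integrable function $g\ge p$, which represents an unnormalized density of drivers, let
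$$J(g)=\gamma\Big(\int g\Big)^{1/2}\int p\,g^{-1/2},\qquad B(g)=\int(g/\kappa-p)_+,$$
$$W(b)=\inf\{J(g):g\ge p,\ B(g)\le b\}.$$

**Theorem II.2.** *Let $\sigma=0$ and $b\ge0$.*

1. *For every sequence $b_m\to b$, we have $\liminf\sqrt m\,D_m(b_m)\ge W(b)$.*
2. *If $b>0$, or if $\Omega$ is the torus, then $\sqrt m\,D_m(b)\to W(b)$.*
3. *If $\Omega$ is a region, then $\sqrt m\,D_m(b_m)\to W(0)$ for some sequence $b_m\to0$.*

Under central control, $\sqrt m\min_QD(Q)$ tends to $W^*=\gamma(\int p^{2/3})^{3/2}$, and the optimal density of drivers is $f^*=p^{2/3}/\int p^{2/3}$ [10].

**Corollary II.3.** *We have $W(b)=W^*$ if and only if*
$$b\ge\int\big(p_{\max}^{1/3}\,p^{2/3}/\kappa-p\big)_+.$$
*In particular, $W(0)=W^*$ if and only if $p_{\max}/p_{\min}\le\kappa^3\approx7.82$. For every $p$,*
$$W(0)=\min_{\lambda>0}J(g_\lambda),\qquad g_\lambda=\min\{\kappa p,\max\{p,\lambda p^{2/3}\}\}.$$

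Thus information can make the ratio of supply to demand vary across the environment by a factor of $\kappa$, and the best policy follows $p^{2/3}$ as far as this factor allows.

For costly relocation, let $r^*=p/f^*$ and define
$$U(o)=\max_{y\in\Omega}\big(r^*(y)/\kappa-\sigma|o-y|\big),\qquad\chi(o,x)=\big(U(o)+\sigma|o-x|-r^*(x)\big)_+.$$

**Theorem II.4.** *Let $\sigma\ge0$, and let the empirical distribution of the $o_i$ converge weakly to $\mu$. Let $b^*$ be the minimum of $\int\chi\,d\Pi$ over all couplings $\Pi$ of $\mu$ and $f^*$. Every sequence of obedient policies with $\sqrt m\,\mathbb ED\to W^*$ has cost at least $b^*-o(1)$, and some such sequence has cost tending to $b^*$.*

## III. Limits of Indirect Control

In this section, we prove the lower bound. The idea is that hexagons minimize two quantities at once: the wait of a customer, and the revenue of a driver who moves to a random location.

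### III.I. Preliminaries

We use two theorems of Fejes Tóth [9].

- **(F1)** If $X$ consists of at most $n$ points in a square $S$ of area $a$, and $\psi$ is nondecreasing, then $\int_S\psi(d(v,X))\,dv\ge a\int_H\psi(\sqrt{a/n}\,|u|)\,du$.
- **(F2)** In a packing of discs of radius $s$, the Voronoi cell of each center has area at least $\sqrt{12}\,s^2$.

**Lemma III.1.** *The function $W$ is continuous on $[0,\infty)$. Its defining infimum can be restricted to Lipschitz $g$, with $B(g)<b$ if $b>0$, and with $\max g/p<\kappa$ if $b=0$.*

*Proof.* A feasible $g$ has $\int g\le\kappa(1+b)$. Both $J$ and $B$ are Lipschitz in the $L^1$ norm on bounded sets of functions $g\ge p$. If $g$ is feasible for $b'>b$, then $g-(1-b/b')(g-\kappa p)_+$ is feasible for $b$ and lies within $\kappa(b'-b)$ of $g$. Since $W$ is nonincreasing, it is continuous.

For the second claim, replace $g$ by $(1-\eta)g+\eta p$ with $\eta$ small, which makes the stated inequality strict. Then approximate $g/p$ in $L^1$ by Lipschitz functions with the same bounds. ∎

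Fix a small square $S\subseteq\Omega$ of area $a$. Let $p_S=\min_Sp$ and $\zeta=m^{-1/5}$. Let $z_S$ be $\zeta$ plus the fraction of drivers in the interior of $S$, and put
$$\Delta(v)=\sqrt m\min\{d(v,Q),d(v,\partial S)\}.$$

**Lemma III.2.** *For large $m$, every $Q$, and every nondecreasing $\psi$,*
$$\int_S\psi(\Delta(v))\,dv\ge a\int_H\psi\Big(\big(\sqrt{a/z_S}\,|u|-m^{-1/4}\big)_+\Big)du.\tag{2}$$
*Consequently, uniformly in $Q$ and $i$,*
$$\sqrt m\int_Sp(v)\,d(v,Q)\,dv\ge(1-o(1))\,\gamma p_Sa^{3/2}z_S^{-1/2},\tag{3}$$
$$\frac1a\int_SR(y;Q_{-i})\,dy\ge(1-o(1))\frac{p_Sa}{\kappa z_S}.\tag{4}$$

*Proof.* Let $X$ consist of the drivers inside $S$ and an $m^{-3/4}$-net of $\partial S$ of size $O(m^{3/4})$. Then $|X|\le mz_S$, and $\sqrt m\,d(v,X)\le\Delta(v)+m^{-1/4}$ on $S$. Now (F1) gives (2). Since $z_S\le2$, the choice $\psi(t)=t$ gives (3).

A driver at $y$ wins the request at $v\in S$ whenever $|y-v|<\Delta(v)/\sqrt m$, and all such $y$ lie in $S$. The left side of (4) is therefore at least $(p_S/a)\int_S\pi\Delta^2$. Apply (2) with $\psi(t)=\pi t^2$. ∎

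### III.II. Proof of the Lower Bound

The company may randomize the number of drivers in each area and conceal the outcome. We handle this by passing to geometric means.

*Proof of Theorem II.2(1).* Consider obedient policies of cost at most $b_m$, along a subsequence on which $\sqrt m\,\mathbb ED$ has a finite limit $V$. We show that $V\ge W(b)$.

Fix a small $\eta>0$. Choose finitely many non-overlapping squares $S_k\subseteq\Omega$ of equal area $a$, and write $p_k=p_{S_k}$ and $z_k=z_{S_k}$. We can arrange that $p\le(1+\eta)p_k$ on $S_k$ and that $\sum_kap_k\ge1-\eta$.

Let $\bar z_k=\exp\mathbb E\log z_k$. Jensen's inequality gives
$$\sum_k\bar z_k\le1+o(1),\qquad\mathbb Ez_k^{-1/2}\ge\bar z_k^{-1/2},\qquad\mathbb E[z_k/z_l]\ge\bar z_k/\bar z_l.$$
By (3), each $\mathbb Ez_k^{-1/2}$ is bounded. Along a further subsequence, the $\bar z_k$ therefore have positive limits. Scale these limits up by a common factor so that they sum to one, and call the results $af_k$. Then $\bar z_k/\bar z_l\to f_k/f_l$, and
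$$V\ge\gamma\sum_kap_kf_k^{-1/2}.\tag{5}$$

Let $l$ maximize $p_l/f_l$, and call the maximum $\alpha$. Let $K=\{k:\alpha f_k/\kappa>p_k\}$. Consider the unilateral deviation in which a driver sent inside some $S_k$, $k\in K$, goes instead to a uniform point of $S_l$.

If they obey, these drivers have total expected revenue at most $m(\sum_{k\in K}ap_k+\eta+o(1))$. Indeed, requests served from farther than $m^{-1/4}$ have expected mass at most $m^{1/4}\mathbb ED=o(1)$. Summing (1) over the drivers and using (4), we get
$$(1-o(1))\frac{p_la}{\kappa}\sum_{k\in K}\mathbb E\frac{z_k-\zeta}{z_l}\le\sum_{k\in K}ap_k+\eta+b_m+o(1).$$
Since $\zeta\le z_l$, we have $\mathbb E[\zeta/z_l]\le\sqrt\zeta\,\mathbb Ez_l^{-1/2}\to0$. Hence
$$\sum_ka(\alpha f_k/\kappa-p_k)_+\le b+\eta.\tag{6}$$

Define $g=\alpha f_kp/p_k$ on $S_k$, and $g=p$ elsewhere. Then $g\ge p$, and (6) gives $B(g)\le(1+\eta)(b+\eta)$. Also, $\alpha=\sum_ka\alpha f_k$ lies between $1-\eta$ and $\kappa(1+b+\eta)$. It follows that
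$$\int g\le(1+O(\eta))\alpha,\qquad\int pg^{-1/2}\le(1+\eta)\alpha^{-1/2}\sum_kap_kf_k^{-1/2}+O(\eta).$$
With (5), this yields $W((1+\eta)(b+\eta))\le(1+O(\eta))V+O(\eta)$. Let $\eta\to0$ and apply Lemma III.1. ∎

## IV. Control by Sharing Information

We now construct optimal policies. The company recommends locations in patches of lattice and conceals how the patches are aligned. We first analyze one lattice, then assemble the patches, and finally remove the remaining incentives to deviate.

### IV.I. A Driver in a Lattice

Let $\Lambda$ be the triangular lattice with unit spacing. Its rows are $h=\sqrt3/2$ apart, and its cells have area $h$. Suppose the driver at $x\in\Lambda$ moves to $y$ while all others stay, and let $A(y)$ be the area that she serves.

**Lemma IV.1.** *For every $y$, we have $A(y)\le h\big(1-\frac1{200}\min\{1,|y-x|^2\}\big)$.*

*Proof.* By continuity, we may assume that $y$ is interior to a lattice triangle $T$. (At an occupied point, $A$ is the mean of its limits from two opposite directions.) We begin with three elementary facts.

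*(a) Wedge.* Give $T$ the vertices $(\pm\frac12,0)$ and $(0,h)$, and write $y=(s,t)$. Put $n=\frac14-s^2$ and $k=t/n$. For a point $v=(v_1,v_2)$, put $\xi=v_2-t/2$. The drivers at $(\pm\frac12,0)$ confine the cell of $y$ to the wedge
$$1+2k\xi\ge0,\qquad v_1\in(1+2k\xi)I,\qquad I=[\tfrac s2-\tfrac14,\tfrac s2+\tfrac14]\ni0.$$
The wedge has width $\frac12+k\xi$, and its part with $\xi<0$ has area $1/(8k)$.

*(b) Rows.* Suppose the row at height $Y$ is fully occupied. Every $v$ in the cell then satisfies $(v_2-t)^2\le\frac14+(v_2-Y)^2$. This gives $\xi\le\frac Y2+\frac1{8(Y-t)}$ if $Y>t$, and $-\xi\le\frac{|Y|}2+\frac1{8|Y|}$ if $Y<0$.

*(c) Polygons.* Let $y$ lie inside a regular polygon with unit sides, and define $t_j,n_j$ relative to side $j$ as in (a). The circle through $y$ and the ends of a side encloses no other vertex. The centers of these circles are therefore the corners of the cell of $y$ against the polygon's vertices. Adding signed triangles, as in (a), shows that this cell has area
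$$\tfrac18\sum_j(t_j+n_j/t_j).\tag{7}$$

*Case 1: $x$ is a vertex of $T$.* Take $x=(0,h)$. Let $\varrho=|y-x|$, and let $\phi$ be the angle of $y-x$ from the downward direction. Apply (7) to the six neighbors of $x$. With $u_j=\varrho\cos(\phi+j\pi/3)$, we have $t_j=h-u_j$ and $n_j=1-\varrho^2-(h^2-u_j^2)$. Thus (7) equals $\frac{1-\varrho^2}8\sum_j(h-u_j)^{-1}$. The sum is the logarithmic derivative at $X=h$ of
$$\prod_j(X-u_j)=X^2(X^2-\tfrac34\varrho^2)^2-\tfrac1{16}\varrho^6\cos^23\phi.$$
Evaluating it gives
$$A(y)\le h\,\frac{1-\varrho^2/3}{1-Z^2\varrho^2/3},\qquad Z=\frac{2\varrho^2\cos3\phi}{3(1-\varrho^2)}.$$

Let $\omega=t(\sqrt3-t)$. Then $1-\varrho^2=n+\omega$, and $0\le\varrho^2\cos3\phi\le(h-t)^2-3s^2=3n-\omega$. If $\omega\ge0.61n$, then $Z\le0.99$, and so
$$A(y)\le h\big(1-(1-Z^2)\varrho^2/3\big)\le h(1-\varrho^2/200).$$

If $\omega<0.61n$, then $t<0.1$ and $k<0.374$. The row at height $2h$ gives $\xi\le0.943$. The part of the cell with $\xi\ge0$ thus has area at most $0.943/2+0.374(0.943)^2/2<0.638$. In the remaining part $v_1\in I$, and the driver at $(0,-h)$ forces
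$$-\xi\le\frac h2+\frac{s(2v_1-s)}{2(h+t)}.$$
The right side is positive on $I$ and has integral $h/4<0.217$. Hence $A(y)<0.855$.

*Case 2: $x$ is not a vertex of $T$.* Take the side of $T$ nearest to $y$ as the base. At its ends, the segments to $y$ make angles $\theta_1,\theta_2\le\pi/6$ with the base, and $\tan\theta_1+\tan\theta_2=k$. If the foot of $y$ on side $j\in\{1,2\}$ is at distance $d$ from the end on the base, then $n_j=d(1-d)\le d$. Therefore
$$n_j/t_j\le\cot(\pi/3-\theta_j)\le\sqrt3.$$
If $k\ge0.4$, applying (7) to $T$ gives $A(y)\le(h+2\sqrt3+2.5)/8<0.855$.

If $k<0.4$, one tangent is below $0.2$ and the other is below $0.4$. The two cotangents then sum to less than $0.879+1.271$. The cell of $y$ against the vertices of $T$ contains the tip $\xi<0$ of the wedge, because it contains the tip's three corners. Subtracting the tip from (7), the part with $\xi\ge0$ has area at most $(h+2.15)/8<0.378$. One of the rows at heights $-h$ and $-2h$ is full, so $-\xi\le0.94$. The part with $\xi<0$ has width at most $\frac12$, and so has area at most $0.47$. Again $A(y)<0.855$.

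Since $0.855<h(1-1/200)$, the proof is complete. ∎

### IV.II. Randomized Placement

Fix a positive Lipschitz probability density $f$, and put $r=p/f$. For the rest of Section IV we multiply all lengths by $\sqrt m$. Revenue is then the integral of $p$ over a cell, and $p$ and $f$ have Lipschitz constants $O(m^{-1/2})$. The constants $c,C>0$ do not depend on $m$. For a region, extend $f$ to a Lipschitz function on the plane with the same bounds.

The configuration is drawn in three steps.

1. Tile the torus or the plane by squares of side $L\sim m^{1/4}$, with a uniformly random offset. In each square, take an independent, uniformly translated triangular lattice whose density is $1+m^{-1/8}$ times the value of $f$ at the center. Keep its points in the square at distance at least $1$ from the sides. There are constants $d_0\le1\le\ell$ such that the points are at least $d_0$ apart and every disc of radius $\ell$ contains at least ten of them.

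2. For a region, discard the points outside $\Omega$. Place two drivers at each point of a $\delta$-net of the part of $\Omega$ within $5\ell$ of the boundary. Here $\delta\le1$ is a constant with $\pi\delta^2p_{\max}\le\min r/\kappa$. This adds $O(\sqrt m)$ drivers.

3. There are now $m+m^{7/8}+O(m^{3/4})$ drivers. Select a maximal subset of the lattice points with mutual distances at least $4\ell$; it has at least $cm$ members. Remove a uniformly random subset of these so that exactly $m$ drivers remain. Label the drivers uniformly at random.

Even after a deviation to $y$, the cell of $y$ lies within distance $\ell$ of $y$ and is determined by the drivers within $2\ell$. In particular, all revenues are bounded.

Call $x$ *interior* if it is farther than $8\ell$ from the boundary; on the torus, every point is interior. Let $\lambda(x)$ be the expected density of drivers at $x$. Write $\mathbb E_x$ for expectation given $q_i=x$, and $R(y)$ for $R(y;Q_{-i})$. The driver at $x$ is *typical* if the configuration within $3\ell$ of $x$ coincides with the lattice of her square.

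**Lemma IV.2.** *The following hold uniformly in interior $x$ and in $y\in\Omega$. We have $\lambda(x)=f(x)+o(1)$, the driver at $x$ is typical with probability $1-o(1)$, and*
$$\mathbb E_xR(x)=r(x)+o(1),\tag{8}$$
$$\mathbb E_xR(y)\le\max\big\{r(y)/\kappa,\ r(x)-c\min\{1,|y-x|^2\}\big\}+o(1).\tag{9}$$
*The second term of the maximum can be omitted if $|y-x|>2L$. In the original units, $\sqrt m\,\mathbb ED\to\gamma\int pf^{-1/2}$.*

*Proof.* Given the tiling, Step 1 has density $f(x)+o(1)$ at $x$, unless $x$ is within distance $1$ of a side. Conditioning on a driver at $x$ therefore changes the law of the tiling by $o(1)$ in total variation. It makes the lattice of her square pass through $x$, and leaves the laws of the other lattices unchanged.

Step 3 removes any given point with conditional probability $O(m^{-1/8})$. So, with probability $1-o(1)$, no side and no removed point lies within $3\ell$ of $x$ or $y$. Since revenues are bounded, we may ignore the other outcomes. This proves the claims up to (8).

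If $y$ is within $4\ell$ of the boundary, Step 2 confines its cell to a disc of radius $\delta$, so $R(y)\le r(y)/\kappa$. Otherwise, Step 2 can only reduce $R(y)$. If $y$ is in the square of $x$, then $|y-x|\le2L$, and Lemma IV.1 gives the second term in (9). If not, $y$ faces a uniformly translated lattice $\Lambda'$ of density $f(y)+o(1)$. The expected area of its cell is
$$\int\mathbb P\big(d(v,\Lambda')>|v-y|\big)\,dv=\pi\,\mathbb E\,d(0,\Lambda')^2=\frac1{\kappa f(y)}+o(1),$$
which gives the first term.

Likewise, $\mathbb E\,d(v,Q)=\gamma f(v)^{-1/2}+o(1)$ for interior $v$, and $d(v,Q)\le\ell$ everywhere. Integrating gives the last claim. ∎

### IV.III. Exact Obedience Without Payments

Lemma IV.2 does not yet give an equilibrium. The slope of the demand and the seams between patches can make a very short move profitable. We cancel this incentive by rare local rearrangements.

Define the *force* on the driver at $x$ as $F=\nabla R(x)$. The next lemma gives the standard formula for it, together with a regularity bound.

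**Lemma IV.3.** *On the torus, suppose the drivers are at least $\varepsilon\le1$ apart, one of them is at $x$, and every point is within $\ell$ of another. Let $G(y)$ be the integral of a Lipschitz function $w$ over her cell after she moves to $y$. For $|y-x|\le\varepsilon/2$,*
$$\nabla G(y)=\sum_q\frac1{|q-y|}\int_{E_q(y)}w(v)\,(v-y)\,ds(v),\tag{10}$$
*where $E_q(y)$ is the edge shared with the driver at $q$. This gradient has Lipschitz constant at most $C_\varepsilon(\sup|w|+\operatorname{Lip}w)$, with both terms taken within $3\ell$ of $x$.*

*Proof.* Differentiating $|v-y|^2=|v-q|^2$ shows that a displacement $dy$ moves the edge outward at $v$ by $(v-y)\cdot dy/|q-y|$. This gives (10).

Parametrize the bisector of $y$ and $q$ by arc length $t\in[-\ell,\ell]$ from their midpoint. The edge is cut out by a bounded number of inequalities $|v-y|^2\le|v-q'|^2$, each affine in $t$ and smooth in $y$. When one is tight, $y,q,q'$ lie on a circle of bounded radius $R_0$. Its slope in $t$ then has modulus $|y-q'|\,|q-q'|/R_0\ge c\varepsilon^2$. Moving $y$ by $dy$ thus changes the admissible set of $t$ by measure at most $C_\varepsilon|dy|$. The integrand is Lipschitz in $y$, and the claim follows. ∎

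**Lemma IV.4.** *Let $\Omega$ be the torus, let $\sigma=0$, and suppose $\max r<\kappa\min r$. For all large $m$ there are obedient policies of cost zero with $\sqrt m\,\mathbb ED\to\gamma\int pf^{-1/2}$ in the original units.*

*Proof.* Let $\rho=d_0/20$, and let $\varepsilon\le\rho/2$ be a small constant to be fixed below. In this proof, $c$ and $C$ do not depend on $\varepsilon$.

*Local rearrangements.* Let $\tau$ be one of the four signed coordinate vectors, and let $e$ be the positive coordinate vector perpendicular to it. For $0\le j<k\le2$, the rearrangement of type $(\tau,j,k)$ at a point $z$ moves the three drivers closest to $z$ to
$$z+j\varepsilon e,\qquad z+k\varepsilon e,\qquad z-\rho\tau.$$
We call the first two drivers the *pair*. All unmoved drivers are at least $d_0/2=10\rho$ from $z$.

The common edge of the pair lies on the line $z+\frac{j+k}2\varepsilon e+t\tau$. It contains $0\le t\le3\rho$, and the third driver excludes $t<-\rho$. By (10), this edge gives both members of the pair the same force along $\tau$, of size
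$$\frac1{(k-j)\varepsilon}\int p\,t\,dt\ \ge\ \frac c\varepsilon.$$
Call this the *main force*. For a type $\theta$, let $a_\theta(z)\ge c/\varepsilon$ be its mean size over the configuration of Section IV.II. The component of this edge's force along $e$ is at most $C$. So is the force from all other edges of any cell, since they separate drivers at least $\rho$ apart.

*Producing a prescribed force.* Independently of that configuration, draw a uniformly translated square grid of sites with spacing $M\in[20\ell,21\ell]$. At each site $z$, independently, perform type $\theta$ with probability $\pi_\theta(z)$, and otherwise do nothing. Each disc of radius $\ell$ retains at least six drivers, and no cell is affected by two sites.

Given a bounded measurable vector field $u$, for each $\tau$ we set
$$\pi_\theta(z)=\frac{M^2\,(u(z)\cdot\tau)_+}{2a_\theta(z)}\qquad\text{for }\theta=(\tau,0,1),\ (\tau,0,2),\ (-\tau,1,2).\tag{11}$$
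The expected main forces of these three types cancel at $z+\varepsilon e$ and at $z+2\varepsilon e$, and they add at $z$. The sites have density $M^{-2}$. The main forces therefore have expected density exactly $\sum_\tau(u\cdot\tau)_+\tau=u$.

Let $\Phi_0(x)=\lambda(x)\mathbb E_xF$ be the expected density of force before the rearrangements. Afterwards this density is
$$\Phi_0+u+\Psi(u),$$
where $\Psi$ collects all changes other than the main forces.

The term $\Psi$ is linear in the functions $\pi_\theta$. It consists of forces of size at most $C$ at fixed translates of the sites, and changes of size at most $C$ at original drivers within $3\ell$ of a site. The original drivers have bounded density and are independent of the sites. This linear map therefore has norm at most $C$ on $L^\infty$. By (11), each $\pi_\theta$ is $C\varepsilon$-Lipschitz in $u$. Hence $\Psi(0)=0$ and
$$\|\Psi(u)-\Psi(u')\|_\infty\le C\varepsilon\|u-u'\|_\infty.$$
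Fix $\varepsilon$ with $C\varepsilon\le\frac12$. By the contraction principle, $u=-\Phi_0-\Psi(u)$ has a solution with $\|u\|_\infty\le2\|\Phi_0\|_\infty$.

*Size of the correction.* For a typical driver at $x$, write $R(y)$ as $p(x)$ times the area of her cell, plus the integral of $w=p-p(x)$ over it. Apply Lemma IV.1 to the first term. Apply Lemma IV.3 to the second, for which $\sup|w|+\operatorname{Lip}w=O(m^{-1/2})$. For large $m$ this gives $|F|=o(1)$ and
$$R(y)-R(x)-F\cdot(y-x)\le-c|y-x|^2\qquad\text{for }|y-x|\le\varepsilon/2.\tag{12}$$

Before the rearrangements all forces are bounded, so Lemma IV.2 gives $\|\Phi_0\|_\infty=o(1)$. Thus the $\pi_\theta$ are uniformly $o(1)$, and they are valid probabilities. Given a driver at $x$, with probability $1-o(1)$ she was not moved and no rearrangement occurred within $5\ell$ of $x$ or of a given $y$. Lemma IV.2 therefore remains true for the new configuration. In addition, we now have $\mathbb E_xF=0$ for almost every $x$.

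*Obedience.* Let $|y-x|\le\varepsilon/2$. By Lemma IV.3, the left side of (12) is at most $C_\varepsilon|y-x|^2$ in every outcome. Since the driver is typical with probability $1-o(1)$,
$$\mathbb E_x[R(y)-R(x)]\le(-c+o(1))\,|y-x|^2\le0.$$
For $|y-x|>\varepsilon/2$, equations (8) and (9) bound the expected gain by
$$\max\{\max r/\kappa-\min r,\ -c\varepsilon^2\}+o(1)<0.$$
Hence (1) holds with no bonus. ∎

For $g$ as in Lemma III.1 with $b=0$, the density $f=g/\int g$ satisfies $\max r<\kappa\min r$ and $\gamma\int pf^{-1/2}=J(g)$. Together with the lower bound, Lemma IV.4 proves Theorem II.2(2) for $b=0$.

**Remark IV.5 (Independent choices).** If the drivers choose locations independently with density $p$, then in the original units $\mathbb P(\sqrt m\,d(v,Q)>t)\to e^{-\pi p(v)t^2}$ at each $v$ off the boundary. By Fatou's lemma, the limiting scaled wait is at least $\frac12\int\sqrt p$. Since $W(0)\le J(p)=\gamma\int\sqrt p$, the value $W(0)$ is more than $24\%$ lower for every $p$.

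## V. Pay to Control

We return to the original units. By Lemma IV.2, the company only has to pay the amount by which a driver's best distant alternative exceeds her revenue.

### V.I. Control with a Budget

*Proof of Theorem II.2(2) for $b>0$, and of (3).* Take a Lipschitz $g\ge p$ with $B(g)<b$. Use the configuration of Section IV.II with $f=g/\int g$. At interior $x$, offer the bonus
$$\beta(x)=(\max r/\kappa-r(x))_++\eta,\qquad0<\eta<b-B(g).$$
Offer the $O(\sqrt m)$ other drivers a constant that bounds all revenues. By (8) and (9), this policy is obedient for large $m$.

Since $f\max r\le g$, the cost is at most $B(g)+\eta+o(1)<b$. The scaled wait tends to $J(g)$. Lemma III.1 and part (1) now give (2).

For (3), note that $W(b)\le W(0)$ for all $b>0$. Let $b_m$ decrease to zero slowly enough, and apply (2) and (1). ∎

*Proof of Corollary II.3.* Hölder's inequality gives $J(g)\ge W^*$, with equality exactly for multiples of $p^{2/3}$. The smallest such multiple with $g\ge p$ is $p_{\max}^{1/3}p^{2/3}$. This proves that the stated budget suffices.

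Conversely, let the $g_n$ be feasible with $J(g_n)\to W^*$, and write $g_n/\int g_n=s_nf^*$. Then $\int f^*(2s_n^{-1/2}+s_n-3)\to0$. The function $2s^{-1/2}+s-3$ is convex, nonnegative, and zero only at $s=1$. So $s_n\to1$ in measure, and $s_nf^*\to f^*$ in $L^1$ by Scheffé's lemma. Since $\int g_n$ is bounded, a subsequence of the $g_n$ converges to a feasible multiple of $p^{2/3}$. The stated budget is therefore necessary. It vanishes exactly when $p_{\max}\le\kappa^3p_{\min}$.

Finally, given $p\le g\le\kappa p$, choose $\lambda$ with $\int g_\lambda=\int g$. The function $g_\lambda$ minimizes $pg^{-1/2}+\frac12\lambda^{-3/2}g$ pointwise over $[p,\kappa p]$. Hence $J(g_\lambda)\le J(g)$. ∎

### V.II. Control with Relocation Costs

With relocation costs, the company might try to reward a long trip with a larger cell. The next lemma shows that an optimal wait time leaves no room for this. It is a form of the known stability of the moment theorem [10], [14], and we prove the version that we need. Write $R_i=R(q_i;Q_{-i})$.

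**Lemma V.1.** *Every sequence of configurations has $\liminf\sqrt m\,D(Q)\ge W^*$. If $\sqrt m\,D(Q)\to W^*$, then the empirical distribution of $Q$ converges to $f^*$, and $\frac1m\sum_i|R_i-r^*(q_i)|\to0$.*

*Proof.* Pass to a subsequence on which the empirical distributions converge, and let $f$ be the density of the absolutely continuous part of the limit. Apply (3) to finer and finer grids. Lebesgue differentiation and Fatou's lemma give $\liminf\sqrt m\,D\ge\gamma\int pf^{-1/2}$. By Hölder's inequality this is at least $W^*$, with equality only if $f=f^*$. This proves the first two claims.

Now assume $\sqrt m\,D\to W^*$, and let $Y(v)=\sqrt{mf^*(v)}\,d(v,Q)$. Let $T_m(t)$ be the $f^*$-mass of $\{Y>t\}$, and let $T(t)$ be the area of $\{u\in H:|u|>t\}$. Applying (2) to indicator functions on small squares gives $\liminf T_m(t)\ge T(t)$. Also,
$$\int_0^\infty T_m=\int f^*Y=\gamma\sqrt m\,D/W^*\to\gamma=\int_0^\infty T.$$
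Hence $T_m\to T$ in $L^1$. By monotonicity and the continuity of $T$, it also converges at each $t>0$.

Let $t_0=12^{-1/4}$ be the inradius of $H$. Around each $q_i$ draw the disc of radius $t_0/\sqrt{mf^*(q_i)}$. Each disc has $f^*$-mass at most $(1+o(1))\pi t_0^2/m$, while their union has mass tending to $1-T(t_0)=\pi t_0^2$. The total overlap of the discs with their predecessors is therefore $o(1)$.

Fix $\eta>0$ and shrink the discs by the factor $1-\eta$. Discard each driver who is within $m^{-1/4}$ of the boundary. There are $o(m)$ of these, by weak convergence. Also discard each remaining driver whose shrunken disc meets an earlier one. Each accounts for an overlap of at least $c_\eta/m$, so there are $o(m)$ of these too.

Consider a retained driver whose shrunken disc has radius $s$. Take the part of her cell, against the retained drivers, that lies within $4s$ of her. Nearby radii agree up to a factor $1+o(1)$, so this part has area at least $(1-o(1))\sqrt{12}\,s^2$. Indeed, either it is the whole cell and (F2) applies, or it contains a triangle of base $(2-o(1))s$ and height $4s$. Its $p$-mass is thus at least $((1-\eta)^2-o(1))\,r^*(q_i)/m$.

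These parts do not overlap. A discarded driver can take from them only requests within $O(m^{-1/2})$ of herself, and all such requests have total mass $o(1)$. It follows that
$$\frac1m\sum_i(r^*(q_i)-R_i)_+\le2\eta\max r^*+o(1).$$
Since $\eta$ is arbitrary, $\sum_iR_i=m$, and $\frac1m\sum_ir^*(q_i)\to\int r^*f^*=1$, the last claim follows. ∎

*Proof of Theorem II.4.* We begin with the lower bound. Since $\sqrt m\,D\ge W^*-o(1)$ for every configuration, $\sqrt m\,\mathbb ED\to W^*$ implies convergence in probability. The conclusions of Lemma V.1 then hold in probability. The last one also holds in expectation, because the average there is bounded.

Fix $\eta>0$ and finitely many squares in $\Omega$, of diameter at most $\eta$, that come within $\eta$ of every point. For driver $i$, choose one near a maximizer in the definition of $U(o_i)$. Every $z_S$ converges in probability to $\int_Sf^*$. By (4), outside one event of probability $o(1)$, moving to a uniform point of her square yields a net profit of at least $U(o_i)-O(\eta)$. On that event, the net profit is still bounded below.

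Consider making this move exactly when $\chi(o_i,q_i)>0$. Then (1) gives
$$\mathbb E\beta_i(q_i)\ge\mathbb E\chi(o_i,q_i)-\mathbb E|R_i-r^*(q_i)|-O(\eta)-o(1),$$
uniformly in $i$. For a uniformly random $i$, every limit law of $(o_i,q_i)$ is a coupling of $\mu$ and $f^*$. Since $\chi$ is continuous, averaging over $i$ and letting $\eta\to0$ proves the lower bound.

For the upper bound, use the locations of Section IV.II with $f=f^*$, but assign the drivers as follows. Partition $\Omega$ by a fixed fine grid into sets $P_k$ of positive area. In every outcome, the number $N_k$ of locations in $P_k$ is $m\int_{P_k}f^*+o(m)$. By discretizing an optimal coupling, we can fix disjoint groups $G_k$ of drivers such that $N_k-o(m)\le|G_k|\le N_k$ always holds, and
$$\frac1m\sum_k\sum_{i\in G_k}\sup_{x\in P_k}\chi(o_i,x)\le b^*+\eta+o(1).$$
Send $G_k$ to the locations in $P_k$ by a uniformly random injection. The remaining $o(m)$ drivers fill the other locations.

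For $i\in G_k$, the law of the locations given $q_i=x$ is that of Lemma IV.2 reweighted by $1/N_k$. This weight is constant up to a factor $1+o(1)$, so (8) and (9) still hold. The distance $2L$ in that lemma is $o(1)$ in the original units. Every deviation from an interior $x$ therefore yields a net profit of at most
$$\max\{U(o_i),\ r^*(x)-\sigma|o_i-x|\}+o(1).$$
The bonus $\chi(o_i,x)+\eta$ then ensures (1) for large $m$. A large constant bonus ensures it for the $o(m)$ drivers who are ungrouped or not interior.

The cost is at most $b^*+2\eta+o(1)$, and $\sqrt m\,\mathbb ED\to W^*$. Letting $\eta$ decrease to zero slowly completes the proof. ∎

## VI. Conclusion

This paper studied the control of a large fleet of rational drivers who compete for the closest requests in two dimensions. With free relocation, we found the exact asymptotic trade-off between payments and wait time. Information can tilt supply relative to demand by the factor $18\sqrt3/(5\pi)$, and payments must do the rest. With costly relocation, we found the least payment that matches central control.

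Two questions remain open. The first is whether the vanishing payments in Theorem II.2(3) can be removed in a region with a boundary. The second is the best wait time for budgets below $b^*$ when $\sigma>0$.
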